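# ON THE CONVERGENCE RATE OF THE PRIMAL-DUAL APPROACH TO CONSTRAINED REINFORCEMENT LEARNING WITH SOFTMAX POLICY: A COUNTEREXAMPLE AND A SHORT REPAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the primal-dual policy gradient (PD-PG) algorithm for constrained Markov decision processes (CMDPs). The main theorem of [PD] asserts that, with exact gradients, its best iterate has optimality gap $\mathcal O(T^{-1/2})$. We show that this theorem is false, so it has no proof at full strength. We construct one CMDP that satisfies all of its hypotheses and on which, for every sufficiently small step-size, every iterate is suboptimal by a fixed amount. We then change one line of the algorithm, the dual update, and prove in about a page that the last iterate has gap and constraint violation $\mathcal O(T^{-1/2})$. Like the original claim, this bound depends on the smallest probability given to an optimal action.

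## 1 INTRODUCTION

Constrained reinforcement learning (RL) asks an agent to maximize reward while keeping several expected costs within budget (Altman, 1999). A natural method takes vanilla policy gradient steps on the Lagrangian and projected gradient steps on its multipliers, with a common step-size. Theorem 2 of [PD] states an iteration complexity of $\mathcal O(\epsilon^{-2})$ for this method under the softmax policy. Looking for a simpler proof leads to two questions: (i) does the method converge at all? (ii) what has to change for a short argument to give the stated rate?

### 1.1 MAIN CONTRIBUTIONS

**Failure of PD-PG.** Theorem 1 answers (i) in the negative. Our CMDP has a strictly feasible policy, a fully supported initial distribution and a deterministic optimal policy. All action probabilities stay bounded away from zero, yet the optimality gap never falls below a positive constant. Thus neither larger constants nor a slower rate can save the claim.

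**A Short Proof for a Modified Dual Step.** Theorem 2 answers (ii). It keeps the vanilla primal step and a step-size of order $T^{-1/2}$. It controls reward and all constraints at the same iterate, and it allows a randomized optimal policy. It is a result about a modified algorithm, and Remark 4 lists where it falls short of the original claim.

### 1.2 RELATED WORK

**Convergence Results.** The argument of [PD] is modeled on Ding et al. (2020), who obtain the rate $T^{-1/2}$ for *natural* policy gradient. The closest results to Theorem 2 are those of Montenegro et al. (2024) and Wolf et al. (2026). The former regularize the multipliers and obtain last-iterate complexity $\mathcal O(\epsilon^{-2})$ under gradient domination. The latter analyze policy gradient with a quadratic penalty. Theorem 2 combines this penalty with the gradient inequality and recursion of Mei et al. (2020), and with a smoothness estimate in the style of Yuan et al. (2022). We claim no novelty for these ingredients.

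**Negative Results.** Li et al. (2021) show that softmax policy gradient can need exponential time, although it does converge. Mourrat (2026) constructs periodic descent-ascent flows under two-sided Polyak–Łojasiewicz conditions, in continuous time and outside RL. Our example uses two ideas from learning in games: a conserved energy produces cycles (Mertikopoulos et al., 2018), and discrete steps cannot decrease such an energy if it is convex (Bailey & Piliouras, 2018). Cycling alone does not refute a best-iterate bound, and we know of no earlier example that does so for PD-PG.

## 2 PRELIMINARIES

**Constrained Reinforcement Learning.** Consider finite state and action sets $\mathcal S,\mathcal A$, a discount factor $\gamma$ and an initial distribution $\rho_0$. The reward and the $m$ costs take values in $[-1,1]$. Write $J(\pi)$ and $\mathbf c(\pi)=(C_1(\pi),\dots,C_m(\pi))^\top$ for their expected discounted sums, and $d_\pi$ for the normalized discounted state distribution. Let $\pi_\star$ maximize $J$ subject to $\mathbf c(\pi)\preceq\mathbf b$.

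**Assumption 1** (Slater Condition). *Some policy $\bar\pi$ satisfies $C_i(\bar\pi)\le b_i-\iota$ for all $i$, where $\iota>0$.*

**Assumption 2** (Sufficient Exploration). *$\rho_0(s)>0$ for every $s$.*

Put $H=1/(1-\gamma)$ and $M=\|d_{\pi_\star}/\rho_0\|_\infty$. Since $d_\pi\ge\rho_0/H$, we have $d_{\pi_\star}/d_\pi\le HM$ for every $\pi$.

**Strong Duality.** Let $\mathcal L(\pi,\boldsymbol\lambda)=J(\pi)+\boldsymbol\lambda^\top(\mathbf b-\mathbf c(\pi))$. Under Assumption 1, some $\boldsymbol\lambda_\star\succeq\mathbf0$ satisfies $\mathcal L(\pi,\boldsymbol\lambda_\star)\le J(\pi_\star)$ for all $\pi$ (Altman, 1999). Taking $\pi=\bar\pi$ gives $\|\boldsymbol\lambda_\star\|_1\le2H/\iota$.

**Policy Gradient with Softmax Policy.** Let $\pi_{\boldsymbol\theta}(a|s)\propto\exp\theta_{s,a}$, and let $A_\pi(s,a,\boldsymbol\lambda)$ be the advantage function for the reward $r-\sum_i\lambda_ic_i$. We use the softmax gradient formula (Agarwal et al., 2021) and the performance difference identity (Kakade & Langford, 2002). For $\pi=\pi_{\boldsymbol\theta}$, they read

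$$\frac{\partial\mathcal L(\pi,\boldsymbol\lambda)}{\partial\theta_{s,a}}=Hd_\pi(s)\pi(a|s)A_\pi(s,a,\boldsymbol\lambda),\tag{1}$$

$$\mathcal L(\pi_\star,\boldsymbol\lambda)-\mathcal L(\pi,\boldsymbol\lambda)=H\sum_{s,a}d_{\pi_\star}(s)\pi_\star(a|s)A_\pi(s,a,\boldsymbol\lambda).\tag{2}$$

For a run $\pi_t=\pi_{\boldsymbol\theta_t}$, let $c_\star$ be the infimum of $\pi_t(a|s)$ over its iterates and over the pairs with $\pi_\star(a|s)>0$.

## 3 PRIMAL-DUAL POLICY GRADIENT METHOD

**Algorithm 1** (PD-PG). Start from $\boldsymbol\theta_0=\mathbf0$, $\boldsymbol\lambda_0=\mathbf0$, and iterate

$$\boldsymbol\lambda_{t+1}=\{\boldsymbol\lambda_t+\eta(\mathbf c(\pi_t)-\mathbf b)\}_+,\qquad\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\eta\nabla_{\boldsymbol\theta}\mathcal L(\pi_t,\boldsymbol\lambda_t).$$

Theorem 2 of [PD] takes Assumptions 1–2, a deterministic $\pi_\star$, a step-size of order $T^{-1/2}$ and a sufficiently large $T$. It asserts that

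$$\min_{t<T}\{J(\pi_\star)-J(\pi_t)\}\le4MH^2\sqrt{\frac{|\mathcal S|\log|\mathcal A|}{c_\star T}},\tag{3}$$

together with a bound of the same order on each $\min_{t<T}\{C_i(\pi_t)-b_i\}_+$.

**Theorem 1.** *There is a CMDP with $\gamma=1/2$ and $m=3$ that satisfies Assumptions 1–2, has a deterministic optimal policy, and has the following property. For some constants $\eta_0,c_0,\epsilon_0>0$ and every $\eta\in(0,\eta_0]$, the iterates of Algorithm 1 satisfy*

$$\min_{s,a}\pi_t(a|s)\ge c_0\quad\text{and}\quad J(\pi_\star)-J(\pi_t)\ge\epsilon_0\qquad\text{for all }t\ge0.$$

The proof is in Appendix A. On this CMDP, as $T\to\infty$ the right side of (3) tends to zero while the left side stays at least $\epsilon_0$. Hence (3) is false, whatever constants are placed in the step-size, in the bound, or in the threshold on $T$.

**Remark 1** (The faulty step). Equations (135) and (145) of [PD] replace the weights $1/d_{\pi_t}(s)$ and $1/\pi_t(a|s)$ by upper bounds, so that a sum telescopes. These weights multiply $\log(\pi_{t+1}(a|s)/\pi_t(a|s))$, which can be negative. For natural policy gradient these weights do not appear.

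**Remark 2** (The printed constants). With the particular step-size of [PD, (168)–(169)], a much smaller example already violates (3). Take one state, two actions with rewards $1$ and $0$, a single zero cost, $b=10^3$, $\gamma=1/2$ and $T=10^4$. The required threshold on $T$ is below $100$. Here $\lambda_t=0$, $c_\star\ge1/2$ and $\eta\le3/(b\sqrt T)$. The log-odds grow by at most $\eta$ per step, so they stay below $0.3$ and the gap exceeds $0.8$. The right side of (3) is below $0.2$. Retuning would fix this example, but it cannot fix the one in Theorem 1.

## 4 PRIMAL-DUAL METHOD WITH A MEMORYLESS DUAL STEP

We now let the multiplier minimize $\mathcal L(\pi_t,\boldsymbol\lambda)+\|\boldsymbol\lambda\|_2^2/(2\sigma)$ over $\boldsymbol\lambda\succeq\mathbf0$.

**Algorithm 2.** Start from $\boldsymbol\theta_0=\mathbf0$, and iterate

$$\boldsymbol\lambda_t=\sigma\{\mathbf c(\pi_t)-\mathbf b\}_+,\qquad\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\eta\nabla_{\boldsymbol\theta}\mathcal L(\pi_t,\boldsymbol\lambda_t).$$

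**Theorem 2.** *Under Assumptions 1–2, let $\sigma\ge1$, $\eta=1/(7\sigma mH^4)$ and $W=HM\sqrt{|\mathcal S|}/c_\star$. For every $T\ge1$, Algorithm 2 satisfies*

$$J(\pi_\star)-J(\pi_T)\le\frac{14\sigma mH^4W^2}{T},\qquad\|\{\mathbf c(\pi_T)-\mathbf b\}_+\|_2\le\frac{4H}{\iota\sigma}+6H^2W\sqrt{\frac mT}.\tag{4}$$

The proof is in Appendix B.

**Remark 3.** Suppose that $c_\star\ge c>0$. With $\sigma=\sqrt T$, both bounds are $\mathcal O(T^{-1/2})$, which is an iteration complexity of $\mathcal O(\epsilon^{-2})$. Alternatively, take

$$\sigma=\frac{2c^{3/2}}{7mH^4M}\sqrt{\frac{T\log|\mathcal A|}{|\mathcal S|}},$$

with $T$ large enough that $\sigma\ge1$. Then the first bound in (4) is at most the right side of (3), and the second is still $\mathcal O(T^{-1/2})$.

**Remark 4** (What is not recovered). Our constant for the constraint violation differs from the one in [PD]. Also, although $c_\star>0$ on every finite run, we do not prove a lower bound on it that is uniform in $T$. The complexity in Remark 3 is conditional on such a bound. Finally, we do not treat the model-free Theorem 4 of [PD], whose proof reuses the step discussed in Remark 1.

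## 5 CONCLUSION

With a common small step-size, PD-PG can remain suboptimal forever, even when all action probabilities stay bounded below. A memoryless dual step turns the method into gradient ascent on a single smooth function, and the $c_\star$-dependent rate $T^{-1/2}$ then has a short proof. Our counterexample has three constraints and several optimal policies. We leave open whether PD-PG converges with one constraint or with a unique optimum.

## REFERENCES

[PD] *Convergence Rate of Primal-Dual Approach to Constrained Reinforcement Learning with Softmax Policy.* Manuscript.

A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.

D. Ding, K. Zhang, T. Başar, M. Jovanović. Natural policy gradient primal-dual method for constrained Markov decision processes. *NeurIPS*, 2020.

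S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.

A. Montenegro, M. Mussi, M. Papini, A. M. Metelli. Last-iterate global convergence of policy gradients for constrained reinforcement learning. arXiv:2407.10775, 2024.

J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

F. Wolf, I. Fatkhullin, N. He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144, 2026.

R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

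## A PROOF OF THEOREM 1

The example has three parts. A *clock* oscillates forever, and its Lagrangian value $V$ averages to zero when weighted by how often the clock is visited. A *gate* sends fewer visits to the clock, on balance, when $V$ is negative. The unweighted average of $V$ is therefore negative. A *prize* action earns a small reward and leads to the clock. It is optimal, but PD-PG judges it by the unweighted average and never adopts it.

### A.1 AUXILIARY LEMMA

Throughout, an interval is a set of consecutive iterations.

**Lemma 1.** *Let $\bar f,\Lambda\ge1$, $0<h\le\Lambda^{-1/2}$ and $Y_0=\ell_0=0$. Suppose that for $t<n$, where $n\le\infty$,*

$$Y_{t+1}=Y_t+hk_t(f_t-\ell_t),\qquad\ell_{t+1}=\{\ell_t+h\Lambda g_t\}_+.$$

*Assume that $|f_t|\le\bar f$ and $\frac12\operatorname{sech}^2Y_t\le k_t\le4$, and that $g_t$ has the sign of $Y_t$ with $\frac12\tanh|Y_t|\le|g_t|\le4|Y_t|$. Then there is $\Gamma$, depending only on $\bar f$, such that up to and including time $n$:*

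1. *$Y_t\le\Gamma/\sqrt\Lambda$;*
2. *$\ell_t\le\Gamma$;*
3. *$h\sum_{t\in I}\ell_t\le\Gamma$ for every interval $I$ on which $Y_t\le-1$.*

*Proof.* Put $a=\Lambda^{-1/2}$, so that $h\le a\le1$.

(1) $Y$ rises by at most $4\bar fh$ per step. On a maximal interval where $Y>a$, $\ell$ gains at least $h/(4a)$ per step. After $\lceil4\bar fa/h\rceil$ steps we have $\ell\ge\bar f$, and $Y$ stops rising. Thus $Y\le a+4\bar fh(4\bar fa/h+2)\le\Gamma_0a$, where $\Gamma_0=(1+4\bar f)^2$.

(2) By (1), $\ell$ rises by at most $4\Gamma_0h/a$ per step. On a maximal interval where $\ell>2\bar f$, $Y$ decreases, and it loses at least $\frac h2\operatorname{sech}^2\Gamma_0$ per step while positive. After $\lceil2\Gamma_0\cosh^2(\Gamma_0)a/h\rceil$ steps we have $Y\le0$, and $\ell$ stops rising. Thus $\ell\le\Gamma_1:=2\bar f+8\Gamma_0^2\cosh^2\Gamma_0+8\Gamma_0$.

(3) While $Y\le-1$, $\ell$ loses at least $h/4$ per step until it reaches zero. So $h\sum_I\ell_t\le\Gamma_1(4\Gamma_1+1)$. ∎

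### A.2 THE CMDP AND ITS ITERATION

The parameters are $B\in(0,1]$, $\Lambda\ge1$, $R\in(0,1]$, a positive integer $K$ and an even integer $N\ge2K$. They will be fixed in this order.

Let $\mathcal A=\{1,\dots,N\}$. Put $\chi(a)=1$ for $a\le N/2$ and $\chi(a)=-1$ otherwise. Set $\gamma=1/2$, $\mathbf b=\mathbf0$ and

$$\nu=\frac1{2K+6},\qquad w_1=\sqrt{\frac1{2N}},\qquad w_2=\sqrt{\frac\Lambda{2N}},\qquad w_3=\sqrt{\frac N{2K}}.$$

The states form four groups. Initial mass and incoming transitions are spread uniformly within each group. Costs not listed are zero. The scale $\alpha>0$ is small enough that all rewards and costs lie in $[-1,1]$.

| Group | States | Total initial mass | Next group | Reward | Cost |
|---|---|---|---|---|---|
| clock | $2$ | $\nu$ | sink | $\alpha\chi(a)$ | $c_1=\alpha w_1\chi(a)$ |
| gate | $2$ | $4\nu$ | clock if $\chi(a)=1$, else sink | $\alpha B\chi(a)/4$ | $c_2=\alpha w_2\chi(a)/4$ |
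| prize | $2KN$ | $2K\nu$ | clock if $a=1$, else sink | $\alpha R\mathbb 1_{a=1}/2$ | $c_3=\alpha w_3(1/N-\mathbb 1_{a=1})/2$ |
| sink | $1$ | $\nu$ | sink | $0$ | none |

For a stationary policy, let $u$ and $v$ be the means of $\chi(a)$ over the clock and gate groups. Let $p$ be the mean probability of action $1$ over the prize group. The expected discounted number of visits to the clock is $\nu D$, where $D=2+v+Kp\ge1$. Hence

$$J=\alpha\nu\,(Du+Bv+RKp),\qquad\mathbf c=\alpha\nu\,\big(w_1Du,\ w_2v,\ w_3K(1/N-p)\big)^\top.\tag{5}$$

**The Hypotheses.** Feasibility means $u\le0$, $v\le0$ and $p\ge1/N$. The choice $u=v=-1$, $p=1$ is strictly feasible, and $\rho_0$ has full support. The optimal value is $\alpha\nu RK$, attained at $u=v=0$, $p=1$. A deterministic policy achieves it: play opposite signs in the two clock states, opposite signs in the two gate states, and action $1$ elsewhere.

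**The Iteration.** Put $h=\eta\alpha\nu/(2N)$, $\ell_i=w_i\lambda_i$, $\mu=1-\ell_1$ and $V=\mu u$. Then

$$\mathcal L=\alpha\nu\,\big[DV+(B-\ell_2)v+K(R+\ell_3)p-K\ell_3/N\big].$$

Algorithm 1 preserves the symmetries between identical states and between identical actions. By (1), the logits at each state always sum to zero. So the clock logits are $\chi(a)x$ and the gate logits are $\chi(a)y$, with $u=\tanh x$ and $v=\tanh y$.

Write $\Delta$ for the change in one step. Since $2N$ logits share $x$, we have $\Delta x=\frac\eta{2N}\partial_x\mathcal L$, and likewise for $y$.

At a prize state, the logit of action $1$ changes by $hp(1-p)(V+R+\ell_3)$. The log-odds $\omega=\log\frac p{1-p}$ change by $\frac N{N-1}$ times this amount. Put $z=1/p-N=1+e^{-\omega}-N$. Then Algorithm 1 is exactly

$$\begin{aligned}
\Delta x&=hD\operatorname{sech}^2(x)\,(1-\ell_1),&\ell_1&\leftarrow\{\ell_1+hDu\}_+,\\
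\Delta y&=h\operatorname{sech}^2(y)\,(V+B-\ell_2),&\ell_2&\leftarrow\{\ell_2+h\Lambda v\}_+,\\
\Delta z&=hk\,(-V-R-\ell_3),&\ell_3&\leftarrow\{\ell_3+hNz/(N+z)\}_+.
\end{aligned}\tag{6}$$

All six variables start at zero. By the mean value theorem, $k=\frac N{N-1}(1-p)^2e^{-\zeta}$ for some $\zeta$ between $0$ and $\Delta\omega$.

### A.3 DETAILS FOR PROOF OF THEOREM 1

Let $n\le\infty$ be the first time at which $|z|>N/2$ or $\ell_3>N$. Before time $n$ we have $p\le2/N$, and so $1\le D\le4$. We bound all variables up to and including time $n$, and then conclude that $n=\infty$.

For a finite interval $I\subset[0,n)$, write $\langle f\rangle_I=h\sum_{t\in I}f_t$, and call $|I|=\langle1\rangle_I$ its duration. The letter $\Gamma$ denotes positive constants that may change from line to line. They never depend on $K,N,h,t$ or $I$, and they depend on $\Lambda$ only after it has been fixed. We write $o(1)$ for a quantity of absolute value at most $\Gamma(K/N+h)$. Throughout, $K/N$ and $h$ are taken sufficiently small.

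**Step 1: The Clock Is Bounded.** Lemma 1 applied to the first line of (6) bounds $x$ and $\ell_1$ from above. Since $\Delta x\ge-4h\ell_1$, part 3 also bounds $x$ from below. Thus $|x|,|\mu|,|V|\le\Gamma$.

Taylor's formula gives $\Delta\sinh^2x=2hDV+\mathcal O(h^2)$. Summing over $I$ and using $Kp\le2K/N$, we obtain

$$|\langle(2+v)V\rangle_I|\le\Gamma+o(1)|I|.\tag{7}$$

**Step 2: The Clock Keeps Turning.** The function $E=\mu^2+\sinh^2x$ is convex and starts at $1$. An unprojected step of $(\mu,x)$ equals $hD(-\tanh x,\ \mu\operatorname{sech}^2x)$. This is orthogonal to $\nabla E$, so it cannot decrease $E$. A projected step ends at $\mu=1$. Hence $E\ge1$ always, and $(\mu,x)$ stays in a fixed compact set that excludes the origin.

For an unprojected step,

$$\mu\Delta x-x\Delta\mu=hD(\mu^2\operatorname{sech}^2x+x\tanh x)\ge h/\Gamma.$$

For a projected step we have $x<0$, $\Delta\mu\ge0$ and $\mu\ge1-4h$, so again $\mu\Delta x-x\Delta\mu\ge h/\Gamma$. Every step has length at most $\Gamma h$. Therefore the polar angle of $(\mu,x)$ increases by between $h/\Gamma$ and $\Gamma h$ per step.

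At angles in $[2\pi/3,5\pi/6]$, the value $V=\mu\tanh x$ lies below a negative constant. So we can fix absolute constants $B\in(0,1]$ and $\tau_0,\tau_1>0$ with the following property: *every interval of duration at least $\tau_1$ contains a subinterval of duration at least $\tau_0$ on which $V\le-2B$.*

**Step 3: The Gate Has Negative Mean.** Lemma 1 applied to the second line of (6) gives $y\le\Gamma/\sqrt\Lambda$ and $\ell_2\le\Gamma$. Let $\delta_0=\min\{1,B\tau_0/12\}$, and take $\Lambda$ large enough that $y\le\delta_0$.

On a subinterval from Step 2, $y$ decreases, and it loses at least $hB/3$ per step while $|y|\le1$. It therefore reaches $-\delta_0$ or below within duration $\tau_0/2+h$. So $v\le-\tanh\delta_0$ for a duration of at least $\tau_0/3$. Every interval with $\tau_1\le|I|\le2\tau_1$ thus satisfies

$$\langle v\rangle_I\le2\tau_1\Gamma/\sqrt\Lambda-(\tau_0/3)\tanh\delta_0.$$

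Fix $\Lambda$ so that the right side is negative. Cutting an arbitrary interval into such blocks and one short remainder gives a constant $\delta\in(0,1]$ with

$$\langle v\rangle_I\le\Gamma-\delta|I|.\tag{8}$$

**Step 4: The Gate Is Bounded.** Let $\Phi(y)=\int_0^y(2+\tanh w)\cosh^2w\,dw$. Since $|\Phi''(y)|\le7\cosh^2y$ and $|\Delta y|\le\Gamma h\operatorname{sech}^2y$, we have, uniformly in $y$,

$$\Delta\Phi=h(2+v)(V+B-\ell_2)+\mathcal O(h^2).$$

Consider an interval $I$ on which $y\le-1$. By (7) and part 3 of Lemma 1, the total change of $\Phi$ over $I$ is at least $-\Gamma+(B-o(1))|I|\ge-\Gamma$. Every maximal such interval starts at $y\ge-1-\Gamma h$, and $\Phi(y)\to-\infty$ as $y\to-\infty$. Hence $|y|\le\Gamma$.

The second line of (6) now gives

$$\Delta\big(\sinh^2y+\ell_2^2/\Lambda\big)\le2hv(V+B-\ell_2)+2hv\ell_2+\Gamma h^2.$$

The quantity in parentheses on the left is bounded. Summing over $I$ yields

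$$\langle v(V+B)\rangle_I\ge-\Gamma-o(1)|I|.\tag{9}$$

**Step 5: The Prize Is Never Adopted.** Insert (7), (8) and (9) into the identity

$$2V=(2+v)V-v(V+B)+Bv.$$

With $R=B\delta/4$, the result is

$$\langle V+R\rangle_I\le\Gamma-(R-o(1))|I|.\tag{10}$$

Before time $n$ we have $p\le2/N$ and $\ell_3\le N$. Hence $|\Delta\omega|\le\Gamma h$ and $k=1+o(1)$. Also $N/(N+z)\in[2/3,2]$. Lemma 1 therefore applies to the third line of (6), and gives $z\le\Gamma$ and $\ell_3\le\Gamma$.

On an interval $I$ where $z\le-1$, (10) and part 3 of Lemma 1 show that the total change of $z$ is

$$-\langle k(V+R+\ell_3)\rangle_I\ge-\Gamma+(R-o(1))|I|\ge-\Gamma.$$

Thus $|z|\le\Gamma$ and $\ell_3\le\Gamma$ up to and including time $n$.

**Fixing the Remaining Parameters.** Set $K=\lceil7/R\rceil$. Choose an even $N>2\Gamma$ so large, and $h_0>0$ so small, that all the smallness requirements above hold for every $h\le h_0$. Step 5 then rules out a finite $n$.

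So $x,y,z$ are bounded for all time, uniformly in $h\le h_0$. This bounds every action probability below by some $c_0>0$. Since $D\le4$ and $Kp\le1$, equation (5) gives

$$J(\pi_t)\le6\alpha\nu,\qquad J(\pi_\star)=\alpha\nu RK\ge7\alpha\nu.$$

The theorem follows with $\epsilon_0=\alpha\nu$ and $\eta_0=2Nh_0/(\alpha\nu)$. ∎

## B PROOF OF THEOREM 2

Write $\mathbf g=\{\mathbf c(\pi_{\boldsymbol\theta})-\mathbf b\}_+$ and

$$F(\boldsymbol\theta)=J(\pi_\star)-J(\pi_{\boldsymbol\theta})+\tfrac\sigma2\|\mathbf g\|_2^2.$$

Then $\nabla F=-\nabla_{\boldsymbol\theta}\mathcal L(\pi_{\boldsymbol\theta},\boldsymbol\lambda)$ evaluated at $\boldsymbol\lambda=\sigma\mathbf g$. So Algorithm 2 is gradient descent on $F$.

**Smoothness.** Differentiate along a unit vector $\mathbf e$, and let $\psi$ be the log-likelihood of the first $t+1$ transitions. We have

$$-\psi''=\sum_{j\le t}\operatorname{Var}_{a\sim\pi(\cdot|s_j)}(e_{s_j,a})\in[0,t+1],\qquad\mathbb E[\psi'^2]=-\mathbb E[\psi''].$$

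The first two derivatives of $\mathbb E[r_{t+1}]$ are $\mathbb E[r_{t+1}\psi']$ and $\mathbb E[r_{t+1}(\psi'^2+\psi'')]$. Their absolute values are at most $t+1$ and $2(t+1)$. Summing against $\gamma^t$ gives $\|\nabla J\|_2\le H^2$ and $\|\nabla^2J\|_2\le2H^2$. The same bounds hold for each $C_i$.

Feasibility forces $b_i\ge-H$, so $g_i\le2H$. Thus $\nabla F$ is Lipschitz with constant $2H^2+\sigma m(H^4+4H^3)\le1/\eta$. Writing $F_t=F(\boldsymbol\theta_t)$, we obtain

$$F_{t+1}\le F_t-\tfrac\eta2\|\nabla F(\boldsymbol\theta_t)\|_2^2.\tag{11}$$

**Bounding the Optimality Gap.** We have $\mathcal L(\pi_\star,\boldsymbol\lambda_t)\ge J(\pi_\star)$ and $\mathcal L(\pi_t,\boldsymbol\lambda_t)=J(\pi_t)-\sigma\|\mathbf g_t\|_2^2$. Hence (1), (2) and the Cauchy–Schwarz inequality give

$$F_t\le\mathcal L(\pi_\star,\boldsymbol\lambda_t)-\mathcal L(\pi_t,\boldsymbol\lambda_t)=\sum_{s,a}\frac{d_{\pi_\star}(s)\pi_\star(a|s)}{d_{\pi_t}(s)\pi_t(a|s)}\,\frac{\partial\mathcal L(\pi_t,\boldsymbol\lambda_t)}{\partial\theta_{s,a}}\le W\|\nabla F(\boldsymbol\theta_t)\|_2.$$

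Suppose that $F_T>0$. By (11), every earlier $F_t$ is positive, and $F_{t+1}\le F_t-\eta F_t^2/(2W^2)$. This implies $1/F_{t+1}\ge1/F_t+\eta/(2W^2)$, and so

$$F_T\le\frac{2W^2}{\eta T}=\frac{14\sigma mH^4W^2}{T}.\tag{12}$$

If $F_T\le0$, then (12) is trivial. Since $J(\pi_\star)-J(\pi_T)\le F_T$, the first bound in (4) follows.

**Bounding the Constraint Violation.** Strong duality gives $J(\pi_T)-J(\pi_\star)\le\boldsymbol\lambda_\star^\top\mathbf g_T$. Therefore

$$\tfrac\sigma2\|\mathbf g_T\|_2^2\le F_T+\tfrac{2H}\iota\|\mathbf g_T\|_2,\qquad\text{so}\qquad\|\mathbf g_T\|_2\le\frac{4H}{\iota\sigma}+\sqrt{\frac{2\{F_T\}_+}\sigma}.$$

Substituting (12) gives the second bound in (4). ∎
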